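# A short convergence proof for the parameterized three-operator splitting algorithm in non-convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Miao, Tang and Wang for the parameterized three-operator splitting algorithm. The objective is a sum of three non-convex functions on a real Hilbert space, two of which have Lipschitz continuous gradients. If the step size satisfies the condition derived in their analysis, their energy function has the Kurdyka-Łojasiewicz property, and the iterates have a cluster point, then the whole sequence converges. The proof uses neither second derivatives nor compactness. The limit is stationary for the objective plus $\frac{2-\alpha}{2\gamma}\|\cdot\|^2$, where $\gamma$ is the step size and $\alpha$ is the parameter. The published statement omits this term, and an example shows that it is needed when $\alpha<2$.

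**Keywords.** Bregman distance; Kurdyka-Łojasiewicz property; Non-convex minimization; Three-operator splitting algorithm.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathscr H}\ F(x)+G(x)+H(x) \tag{1.1}$$

on a real Hilbert space $\mathscr H$. The functions $F$ and $H$ have Lipschitz continuous gradients, $G$ is proper and lower semi-continuous, and none of them need be convex.

For $H=0$, Li and Pong [2] proved convergence of the Douglas-Rachford algorithm by means of a decreasing energy function and the Kurdyka-Łojasiewicz (KL) property. Themelis and Patrinos [3] simplified and sharpened the descent estimate with an envelope function. Bian and Zhang [4] studied a parameterized variant.

For three functions, Bian and Zhang [6] carried the energy method over to the algorithm of Davis and Yin [5]. Dao, Pham and Tung [7] treated a more general relaxed scheme in finite dimensions. Using the envelope of Liu and Yin [8], Alcantara, Lee and Takeda [9] obtained subsequential convergence for larger step sizes than in [6]. More recently, Atenas [10] analysed the method through its shadow sequence for weakly convex $G$. Roy and Gautam [11] proved global convergence of an accelerated variant for level-bounded semi-algebraic problems.

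Miao, Tang and Wang [1] considered a version of the Davis-Yin algorithm with a parameter $\alpha\in(\frac32,2]$, recalled below as Algorithm 1. Their main result [1, Theorem 3.3] asserts convergence of the whole sequence under three hypotheses: a step-size condition $\Lambda(\gamma)>0$, the KL property of an energy function $\theta_\gamma(x,y,z)$, and the existence of a cluster point. Their argument starts with a long descent estimate. It then bounds the subgradients of $\theta_\gamma$ under the additional assumption that $H$ is twice continuously differentiable, and refers to [6] for the last step.

We prove this theorem in three steps, without the additional assumption.

1. Each iteration contains a Bregman proximal step for a single function $P$, so one application of the three-point identity gives sufficient decrease.
2. Up to a term that vanishes to second order along a copy of $\mathscr H$ in $\mathscr H^3$, the energy $\theta_\gamma(x,y,z)$ equals $P(z)$. Hence $P$ inherits the KL property, and $\theta_\gamma$ never has to be differentiated at the iterates.
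3. The KL inequality for $P$, with a square root added to the desingularizing function, bounds each step length by a telescoping difference.

Several ingredients are known. The Bregman form of a forward-backward step is in Ahookhosh, Themelis and Patrinos [12, Theorem 4.1], and the three-point identity is due to Chen and Teboulle [13]. Testing the new subproblem at the old minimizer is the method of [3, Theorem 4.1], also used in [9, 10]. Our descent constant is the unrelaxed case of the one in [7, Lemma 3.6]. Step 3 adapts the argument of Attouch, Bolte and Svaiter [14], and it absorbs a quadratic error in the spirit of Li and Pong [15, Theorem 3.6] and Josz, Lai and Li [16, Proposition 3.7]. Our contribution is Step 2 and the short proof that results from combining it with these ideas.

Two points in the published statement need correction.

- The limit is stationary for $P=F+G+H+\frac{2-\alpha}{2\gamma}\|\cdot\|^2$, in agreement with [1, Theorem 3.2(ii)]. For $\alpha<2$ it need not be stationary for (1.1), contrary to the wording of [1, Theorem 3.3]; see Example 4.1.
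- The statement and the proof of [1, Lemma 3.1] give different formulas for $\Lambda(\gamma)$. We cover the formula in the proof for every weak convexity constant $l\in\mathbb R$ of $F$, and the formula in the statement for $l\ge0$. With the latter formula and $l<0$, convergence can fail; see Example 4.2.

Section 2 fixes the notation. Section 3 recalls the algorithm and contains the whole proof. Section 4 presents the two examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathscr H\ne\{0\}$, limits and cluster points refer to the norm topology, and $\operatorname{dist}(0,\emptyset)=+\infty$. For a differentiable function $g$, not necessarily convex, put

$$D_g(z,y)=g(z)-g(y)-\langle\nabla g(y),z-y\rangle .$$

Expanding this definition gives

$$D_g(z,y)-D_g(z,w)=D_g(w,y)+\langle\nabla g(w)-\nabla g(y),z-w\rangle, \tag{2.1a}$$

$$D_g(w,y)+D_g(y,w)=\langle\nabla g(w)-\nabla g(y),w-y\rangle. \tag{2.1b}$$

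If $\nabla g$ is $c$-Lipschitz, then $|D_g(z,y)|\le\frac c2\|z-y\|^2$ by the descent lemma. If $g+\frac l2\|\cdot\|^2$ is convex, then $D_g(z,y)\ge-\frac l2\|z-y\|^2$.

**Definition 2.1.** ([14]) Let $f$ be proper and lower semi-continuous, and let $f(u)<+\infty$. We write $v\in\hat\partial f(u)$ if

$$f(w)\ge f(u)+\langle v,w-u\rangle+o(\|w-u\|)\quad\text{as }w\to u.$$

We write $v\in\partial f(u)$ if there are $u_n\to u$ and $v_n\to v$ with $f(u_n)\to f(u)$ and $v_n\in\hat\partial f(u_n)$. The point $u$ is *stationary* for $f$ if $0\in\partial f(u)$.

Directly from the definition, $\hat\partial f\subset\partial f$, and $0\in\hat\partial f(u)$ at a minimizer $u$. Moreover, $\hat\partial(f+g)(u)=\hat\partial f(u)+\nabla g(u)$ whenever $g$ is Fréchet differentiable at $u$.

**Definition 2.2.** ([14]) (KL property) The function $f$ has the *KL property* at $\bar u\in\operatorname{dom}\partial f$ if there are $\eta>0$, a neighbourhood $U$ of $\bar u$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ such that:

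(i) $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$;

(ii) for all $u\in U$ with $0<f(u)-f(\bar u)<\eta$,
$$\varphi'\big(f(u)-f(\bar u)\big)\operatorname{dist}(0,\partial f(u))\ge1.$$

If this holds at every point of $\operatorname{dom}\partial f$, then $f$ is a *KL function*.

## 3. Main Algorithm and Convergence Analysis

### 3.1. Parameterized three-operator splitting algorithm

The algorithm and the assumptions are those of [1], except that we allow $\alpha\in(1,2]$ rather than only $\alpha\in(\frac32,2]$.

**Algorithm 1.** Fix $\gamma>0$, $\alpha\in(1,2]$ and $x^0\in\mathscr H$. For $t=0,1,\dots$, compute

$$y^{t+1}=\arg\min_y\Big\{F(y)+\frac1{2\gamma}\|y-x^t\|^2\Big\}, \tag{3.1a}$$

$$z^{t+1}\in\arg\min_z\Big\{G(z)+\frac1{2\gamma}\big\|z-\big(\alpha y^{t+1}-\gamma\nabla H(y^{t+1})-x^t\big)\big\|^2\Big\}, \tag{3.1b}$$

$$x^{t+1}=x^t+z^{t+1}-y^{t+1}. \tag{3.1c}$$

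**Assumption 3.1.**

(A1) $F:\mathscr H\to\mathbb R$ is differentiable and $\nabla F$ is $L$-Lipschitz.

(A2) $G$ is proper and lower semi-continuous, and its proximal mappings have nonempty values.

(A3) $H:\mathscr H\to\mathbb R$ is differentiable and $\nabla H$ is $\beta$-Lipschitz.

Fix $l\in\mathbb R$ such that $F+\frac l2\|\cdot\|^2$ is convex. One may take $l=L$, and necessarily $l\ge-L$. Define

$$h=H+\frac{2-\alpha}{2\gamma}\|\cdot\|^2,\qquad P=F+G+h,\qquad k=\frac1{2\gamma}\|\cdot\|^2-F-h.$$

Then $\nabla h$ is Lipschitz with constant $b=\beta+\frac{2-\alpha}\gamma$, and $\nabla k$ is Lipschitz as well. Our step-size condition is

$$\delta:=\frac1{2\gamma}-\frac{l+b}2-\gamma L(L+b)>0. \tag{3.2}$$

It forces $\gamma l<1$, so subproblem (3.1a) is strongly convex and has a unique solution.

**Remark 3.1.** The step-size condition of [1] implies (3.2). The constant derived in [1, (3.14)] is

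$$\Lambda(\gamma)=-\frac{2-\alpha}\gamma-\beta+\frac12\Big(\frac1\gamma-l\Big)-\frac{4-\alpha+\beta\gamma}{2\gamma}\big[(2\gamma l-1)+(1+\gamma L)^2\big].$$

Since $4-\alpha+\beta\gamma=2+\gamma b$, subtraction gives

$$\delta-\Lambda(\gamma)=(2+\gamma b)(L+l)+\frac b2(1-\gamma L)^2\ge0 .$$

The statement of [1, Lemma 3.1] prints instead $\tilde\Lambda(\gamma)=\Lambda(\gamma)+\frac{2-\alpha}{2\gamma}$. If $l\ge0$, then

$$\delta-\Lambda(\gamma)\ge\gamma bL+\frac b2(1-\gamma L)^2\ge\frac b2\ge\frac{2-\alpha}{2\gamma},$$

so in that case $\delta\ge\tilde\Lambda(\gamma)$ too.

### 3.2. Convergence analysis

For $t\ge1$, set

$$E_t=P(z^t)+D_k(z^t,y^t),\qquad r_t=\|y^{t+1}-y^t\|.$$

Optimality in (3.1a) gives $x^{t-1}=y^t+\gamma\nabla F(y^t)$. Together with (3.1c), this yields

$$z^t+\gamma\nabla F(y^t)=x^t=y^{t+1}+\gamma\nabla F(y^{t+1}),\qquad\text{hence}\qquad \|z^t-y^t\|\le(1+\gamma L)r_t. \tag{3.3}$$

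It also gives $\alpha y^t-\gamma\nabla H(y^t)-x^{t-1}=\gamma\nabla k(y^t)$. Since $G+\frac1{2\gamma}\|\cdot\|^2=P+k$, step (3.1b) says that $z^t$ minimizes $P+k-\langle\nabla k(y^t),\cdot\rangle$. Equivalently,

$$E_t=\min_{u\in\mathscr H}\{P(u)+D_k(u,y^t)\},\quad\text{with the minimum attained at }u=z^t. \tag{3.4}$$

**Lemma 3.1.** *(Sufficient decrease) Under Assumption 3.1 and (3.2), we have $E_t-E_{t+1}\ge\delta r_t^2$ for all $t\ge1$.*

*Proof.* Write $y=y^t$, $w=y^{t+1}$ and $e=\nabla F(w)-\nabla F(y)$. By (3.3), $z^t-w=\gamma e$. Test (3.4) at index $t+1$ with $u=z^t$, and then apply (2.1a) to $k$ and (2.1b) to $F$:

$$\begin{aligned}
E_t-E_{t+1}&\ge D_k(z^t,y)-D_k(z^t,w)\\
&=D_k(w,y)+\gamma\langle\nabla k(w)-\nabla k(y),e\rangle\\
&=\frac{r_t^2}{2\gamma}+D_F(y,w)-D_h(w,y)-\gamma\langle e+\nabla h(w)-\nabla h(y),e\rangle\\
&\ge\Big(\frac1{2\gamma}-\frac l2-\frac b2-\gamma(L+b)L\Big)r_t^2. \qquad\square
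\end{aligned}$$

**Theorem 3.1.** *(Subsequential convergence) Let Assumption 3.1 and (3.2) hold, and let $(x^*,y^*,z^*)$ be a cluster point of the iterates. Then $r_t\to0$, $y^*=z^*$, $E_t\downarrow P(z^*)$ and $0\in\hat\partial P(z^*)$.*

*Proof.* By Lemma 3.1, $E_t$ decreases to some $E_*\in[-\infty,+\infty)$. Pass to the limit along a subsequence that converges to the cluster point. Lower semi-continuity of $P$ and (3.4) give

$$P(z^*)+D_k(z^*,y^*)\le E_*\le P(u)+D_k(u,y^*)\qquad\text{for all }u\in\mathscr H. \tag{3.5}$$

Thus $E_*$ is finite. Lemma 3.1 then gives $r_t\to0$, and (3.3) gives $y^*=z^*$. Taking $u=z^*$ in (3.5) shows that $E_*=P(z^*)$. By (3.5) again, $z^*$ minimizes $P+D_k(\cdot,z^*)$. The second term has zero gradient at $z^*$, so $0\in\hat\partial P(z^*)$. $\square$

The KL hypothesis in [1] is placed on the energy function

$$\begin{aligned}
\theta_\gamma(x,y,z)={}&F(y)+G(z)+H(y)+\frac1{2\gamma}\|x-\alpha y+z+\gamma\nabla H(y)\|^2-\frac1\gamma\|y-z\|^2\\
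&-\frac1{2\gamma}\|x-(\alpha-1)y+\gamma\nabla H(y)\|^2+\frac{2-\alpha}{2\gamma}\|y\|^2 .
\end{aligned}$$

This function enters our proof only through the next lemma.

**Lemma 3.2.** *Under Assumption 3.1, if $\theta_\gamma$ is a KL function, then so is $P$.*

*Proof.* With $q=x-y+\gamma\nabla h(y)$, the two long squares in $\theta_\gamma$ are $\|q+z-y\|^2$ and $\|q\|^2$. Therefore

$$\theta_\gamma(x,y,z)=F(y)+h(y)+G(z)+\frac1\gamma\langle q,z-y\rangle-\frac1{2\gamma}\|z-y\|^2=P(z)+R(x,y,z),$$

where

$$R(x,y,z)=D_k(z,y)+\frac1\gamma\langle x-z-\gamma\nabla F(y),\,z-y\rangle .$$

For $u\in\mathscr H$, put $J(u)=(u+\gamma\nabla F(u),u,u)$. Both $z-y$ and $x-z-\gamma\nabla F(y)$ are Lipschitz in $(x,y,z)$ and vanish at $J(u)$. Hence

$$R(x,y,z)=O\big(\|(x,y,z)-J(u)\|^2\big),$$

so $R$ and its Fréchet derivative vanish at $J(u)$. It follows that $\theta_\gamma(J(u))=P(u)$, and that $v\in\hat\partial P(u)$ implies $(0,0,v)\in\hat\partial\theta_\gamma(J(u))$.

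Since $J$ is continuous, taking limits gives the same implication for $\partial$. Thus

$$\operatorname{dist}\big(0,\partial\theta_\gamma(J(u))\big)\le\operatorname{dist}(0,\partial P(u)).$$

If $\bar u\in\operatorname{dom}\partial P$, then $J(\bar u)\in\operatorname{dom}\partial\theta_\gamma$. The KL inequality for $\theta_\gamma$ on a neighbourhood $U$ of $J(\bar u)$ now gives the KL inequality for $P$ on $J^{-1}(U)$, with the same $\eta$ and $\varphi$. $\square$

**Theorem 3.2.** *(Global convergence) Let Assumption 3.1 and (3.2) hold; the latter is the case if $\Lambda(\gamma)>0$, or if $\tilde\Lambda(\gamma)>0$ and $l\ge0$. Let the sequence $\{(x^t,y^t,z^t)\}$ of Algorithm 1 have a cluster point $(x^*,y^*,z^*)$. Suppose that $\theta_\gamma$ is a KL function, or merely that $P$ has the KL property at $z^*$. Then the sequence has finite length and converges to $(z^*+\gamma\nabla F(z^*),z^*,z^*)$, and*

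$$0\in\nabla F(z^*)+\partial G(z^*)+\nabla H(z^*)+\frac{2-\alpha}\gamma z^*. \tag{3.6}$$

*In particular, $z^*$ is a stationary point of (1.1) when $\alpha=2$.*

*Proof.* Theorem 3.1 gives $0\in\hat\partial P(z^*)$, and hence (3.6). By Lemma 3.2, under either hypothesis $P$ has the KL property at $z^*$. Let it hold with $\eta$ and $\varphi$ on the ball of radius $2\rho$ about $z^*$.

By (3.3), $x^t$ and $z^t$ are Lipschitz functions of $(y^t,y^{t+1})$. It therefore suffices to prove that $\sum_t r_t<\infty$, for then $y^t$ converges to its cluster point $y^*=z^*$.

Put $\varepsilon_t=\frac12(E_t-P(z^*))$. Then $\varepsilon_t\downarrow0$ and $\varepsilon_t-\varepsilon_{t+1}\ge\frac\delta2r_t^2$. If some $\varepsilon_t$ is zero, then $r_t$ vanishes from that index on. So assume that all $\varepsilon_t$ are positive.

Optimality in (3.4) gives $\nabla k(y^t)-\nabla k(z^t)\in\partial P(z^t)$. Since $\nabla k$ is Lipschitz, (3.3) provides a constant $C>0$ with

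$$\operatorname{dist}(0,\partial P(z^t))\le Cr_t,\qquad |E_t-P(z^t)|\le C^2r_t^2. \tag{3.7}$$

From now on, let $t$ be so large that $\varepsilon_t<\eta$, $P(z^t)-P(z^*)<\eta$ and $\|z^t-y^t\|<\rho$. Set $\psi(s)=\varphi(s)+2\sqrt s$. We claim that

$$Cr_t\,\psi'(\varepsilon_t)\ge1\qquad\text{whenever }\|y^t-z^*\|<\rho.$$

If $Cr_t\ge\sqrt{\varepsilon_t}$, this follows from $\psi'(s)\ge1/\sqrt s$. Otherwise, (3.7) gives $P(z^t)-P(z^*)\ge2\varepsilon_t-C^2r_t^2>\varepsilon_t$. The KL inequality then applies at $z^t$, and since $\varphi'$ is non-increasing, it gives $1\le\varphi'(\varepsilon_t)\,Cr_t$. This proves the claim.

By concavity of $\psi$, we obtain

$$\psi(\varepsilon_t)-\psi(\varepsilon_{t+1})\ge\psi'(\varepsilon_t)\,\frac\delta2r_t^2\ge\frac\delta{2C}\,r_t\qquad\text{whenever }\|y^t-z^*\|<\rho. \tag{3.8}$$

Let $W_t=\|y^t-z^*\|+\frac{2C}\delta\psi(\varepsilon_t)$. By (3.8) and the triangle inequality, $W_t<\rho$ implies $W_{t+1}\le W_t$. Since $W_t\to0$ along a subsequence, $W_t<\rho$ for all large $t$. Thus (3.8) holds for all large $t$, and summing it gives $\sum_t r_t<\infty$. $\square$

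**Remark 3.2.** To reach a stationary point of (1.1) itself when $\alpha<2$, replace $G$ by $G-\frac{2-\alpha}{2\gamma}\|\cdot\|^2$, as is done in the experiments of [1, Section 4.1]. Step (3.1b) becomes

$$z^{t+1}\in\operatorname{prox}_{\frac\gamma{\alpha-1}G}\Big(\frac{\alpha y^{t+1}-\gamma\nabla H(y^{t+1})-x^t}{\alpha-1}\Big),$$

which is solvable by (A2). We used nonemptiness of the proximal mappings only to define the iterates, so the proof applies with $P=F+G+H$. Hence, under Assumption 3.1 and (3.2), if $F+G+H$ is a KL function and the modified iterates have a cluster point, then $y^t$ and $z^t$ converge to a stationary point of (1.1).

**Remark 3.3.** The single display in Lemma 3.1 replaces the chain (3.4)–(3.14) of [1]. It needs neither the optimized Young inequality of [7, Lemma 3.6] nor the refined lower bound for smooth weakly convex functions used in [3, 9, 10]. Those works also cover relaxed schemes, and some allow larger step sizes, which we do not treat. Lemma 3.2 removes the Hessian required by [1, Lemma 3.2]. The final argument uses the KL property at one point only, so it needs no bounded level sets, no uniformized KL inequality and no abstract convergence theorem.

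## 4. Examples

The following examples justify the two corrections announced in the introduction. In both, $\mathscr H=\mathbb R$ and $\gamma=1$. The function $\theta_\gamma$ is proper, lower semi-continuous and semi-algebraic, and every such function on $\mathbb R^n$ is a KL function (see [14, Section 2]). Lipschitz constants equal to zero may be replaced by sufficiently small positive ones.

**Example 4.1.** *(The last term in (3.6) is needed.)* Let $F=H=0$, $G(z)=\frac12(z-1)^2$ and $\alpha\in(\frac32,2)$. With $L=l=\beta=0$, we have $\tilde\Lambda(1)\ge\Lambda(1)=\alpha-\frac32>0$. Algorithm 1 reads

$$y^{t+1}=x^t,\qquad x^{t+1}=z^{t+1}=\frac{1+(\alpha-1)x^t}2 .$$

All three sequences converge to $1/(3-\alpha)$, whereas the only stationary point of (1.1) is $1$.

**Example 4.2.** *(The condition $\tilde\Lambda(\gamma)>0$ does not suffice when $l<0$.)* Let $F(y)=y^2/3$, $H=0$ and $\alpha=\frac85$, and let $G$ be the indicator function of $\{-1,1\}$. With $L=\frac23$, $l=-\frac23$ and $\beta=0$, we have $\tilde\Lambda(1)=\frac1{10}$ and $\Lambda(1)=-\frac1{10}$. For $x^t\ne0$, Algorithm 1 reads

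$$y^{t+1}=\tfrac35x^t,\qquad z^{t+1}=-\operatorname{sign}x^t,\qquad x^{t+1}=\tfrac25x^t-\operatorname{sign}x^t .$$

Starting from $x^0=\frac57$ gives $x^t=(-1)^t\frac57$. The iterates have cluster points but do not converge.

## 5. Conclusions

We proved the global convergence theorem of [1], with the two necessary corrections, from the three-point identity and the KL inequality for the single function $P$. Under Assumption 3.1, the step-size condition (3.2) and the KL hypothesis, any sequence of Algorithm 1 that has a cluster point has finite length, and $y^t$ and $z^t$ converge to a stationary point of $P$. The argument works in any real Hilbert space and requires no second derivatives of $F$ or $H$.
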